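# Model Differentiation in Federated Learning Oligopolies of Any Size: Equilibrium, Stability, and Welfare

Claude

*Autonomous unpublished manuscript*

***Abstract*—Organizations that train a model through federated learning (FL) often compete for the same customers. For three organizations, Huang, Dachille, and Liu showed that model differentiation raises accuracy and social welfare in some scenarios. We study their market (uniform valuations, full coverage, monotone and distinct accuracies) with any number $N\ge3$ of organizations. We first prove that the differentiation game has an order-preserving Nash equilibrium, unique for $N\ge4$, which lowers no organization's revenue. We then let the server control the accuracy of the models it releases. Whenever full collaboration makes every model more accurate than in a core stable structure, a contract without payments stabilizes the grand coalition. It also raises the best accuracy, every revenue, customer surplus, and welfare. This holds if organizations can degrade their own models both before and after the contract, and also if they can in neither case. If the server governs all coalitions, a stable outcome always exists. We give thresholds on the FL gain above which this outcome improves on undifferentiated local training. To first order, the surplus threshold is optimal for every $N$, and the welfare threshold is optimal for $N=3$.**

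***Index Terms*—Business competition, core stability, federated learning, mechanism design, vertical differentiation.**

## I. INTRODUCTION

### A. Motivations

Federated learning (FL) lets hospitals, insurers, and retailers improve their models without pooling raw data. It also makes their models similar, and sellers of similar services must cut prices. Competitors may therefore refuse to collaborate even when training is free.

Huang, Dachille, and Liu [1] formalized this problem and proposed *model differentiation*, in which organizations lower the accuracy of their services before setting prices. Their main result [1, Theorem 3] concerns three organizations. It states that there exist scenarios in which differentiation raises the best accuracy and the social welfare of the core stable outcome.

That theorem gives no condition that identifies these scenarios. In addition, [1] reports a 9.8% loss of customer surplus in one experiment. It leaves open both the removal of this loss and the coalition analysis of larger markets. The first obstacle in a larger market is to predict what the organizations will do.

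*Question 1: How do $N$ competing organizations differentiate their models?*

Each revenue depends on every accuracy, and an organization may move past its rivals, so the game is not quasiconcave. We show that two adjacent organizations cannot both gain from a small loss of accuracy. This fact leads to a contraction and to a pure equilibrium.

Differentiation alone does not ensure collaboration. On the data of Example 1 in [1], it leaves no core stable structure (Section VII). This raises a second question.

*Question 2: When can differentiation be guaranteed to stabilize FL and benefit both organizations and customers?*

We let the server release models whose accuracies are proportional to those of a reference outcome. Proportional improvement is a known idea [2], [3], and the scaling step is elementary. The main work is to determine how organizations respond to the released models and how much their response can cost customers.

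### B. Key Contributions

The following results hold for every $N\ge3$, with uniform valuations, full coverage, and monotone, distinct accuracies.

1) *Equilibrium Differentiation:* We construct an order-preserving equilibrium, prove that it is the only one for $N\ge4$, and compute it at a geometric rate independent of $N$ (Theorem 1).
2) *Guaranteed Improvement:* We improve on every core stable structure in which all organizations are less accurate than under full collaboration. The best accuracy, every revenue, customer surplus, and welfare all rise, and coalitions remain free to leave (Theorem 2). This comparison holds fixed whether organizations can degrade their own models.
3) *Explicit Thresholds:* If the server governs all coalitions, the grand coalition is always stable. We bound its gains over undifferentiated local training, even when organizations degrade the released models (Theorem 3).
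4) *Tightness:* No release rule improves the first-order constant $71/144$ for customer surplus. The best welfare constant is $13/144$ for $N=3$ and lies in $[13/144,1/10]$ for $N\ge4$. The same examples extend [1, Theorem 3] to every $N$ without any server control (Theorem 4).

Section II discusses earlier work and Section III gives the model. Sections IV and V solve pricing and differentiation. Section VI presents the mechanisms. Sections VII–IX contain examples, extensions, and conclusions. Proofs are in the Appendix.

## II. RELATED WORK

### A. Coalition in FL

Donahue and Kleinberg [4] studied stable FL coalitions without a market. Tang et al. [5] studied the core of data exchange among competitors. They proved that it is nonempty when the most accurate firms take the whole market and can be empty under logit-style demand. Gabszewicz et al. [6] proved core existence for price cartels with equally spaced qualities.

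Our setting differs in that both accuracies and prices are chosen noncooperatively, and revenues cannot be shared.

### B. Incentive Design in FL

Sim et al. [7] and Karimireddy et al. [8] used the accuracy of the returned model as a reward. Werner et al. [2] designed a training scheme for a price-setting duopoly and used the fact that neither firm loses when both improve at a fixed quality ratio. Colin-Mourre et al. [3] proposed equal-gain contracts, which multiply every firm's stand-alone precision by a common factor, in a market without prices.

Our release rules use this proportional idea. We add stability against coalitions, strategic degradation of the released models, and guarantees for customers.

### C. Business Competition in FL

Tsoy and Konstantinov [9] analyzed data sharing under Cournot and Bertrand competition. The market in [1], the work closest to ours, comes from the theory of vertical differentiation [10], [11]. Price equilibria with many given qualities are well understood, and Auer and Sauré [12] also treated sequential entry at the top of the quality range. We claim no novelty for the existence of price equilibrium.

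We are not aware of an earlier solution of the simultaneous quality game with arbitrarily many firms and firm-specific quality limits.

## III. SYSTEM MODEL

### A. Federated Learning Process

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge3$. Training in a coalition $\mathcal S\ni n$ gives organization $n$ accuracy $A_n(\mathcal S)\in(0,1]$. Its local accuracy is $\ell_n=A_n(\{n\})$.

A coalition structure $\Pi$ is a partition of $\mathcal N$, and $A_n(\Pi)$ is the accuracy of $n$ in its own coalition. The *grand coalition* is $\Pi^G=\{\mathcal N\}$, and *separation* is the partition into singletons.

### B. Customer Strategy and Objective

Customers have total mass one. A customer of type $\theta$ buys exactly one service (full coverage). It obtains $\theta a_n-p_n$ from a service of accuracy $a_n$ and price $p_n$. The customer surplus $U$ is the total payoff of all customers.

### C. Organizations' Decisions and Revenues

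Organization $n$ *holds* a model of accuracy $c_n$, *serves* an accuracy $a_n\in[0,c_n]$, and charges $p_n\ge0$. Without a mechanism, $c_n=A_n(\Pi)$. Its revenue $R_n$ is its price times its demand. Welfare is $W=U+\sum_nR_n$, and the best accuracy is $A^{\max}=\max_na_n$.

We make the following assumptions throughout. The first two are those of [1], which also works with strictly ranked accuracies.

*Assumption 1:* The type $\theta$ is uniform on $[0,\theta_{\max}]$. We normalize $\theta_{\max}=1$.

*Assumption 2:* If $n\in\mathcal S\subseteq\mathcal S'$, then $A_n(\mathcal S)\le A_n(\mathcal S')$.

*Assumption 3:* For each $\Pi$, the accuracies $A_n(\Pi)$ are pairwise distinct.

### D. Game Formulation

Organizations form coalitions, fix the served accuracies, and set prices. Customers then buy. We distinguish two regimes.

1) *Passive:* Each organization serves what it holds. This is the case without differentiation in [1].
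2) *Strategic:* Each organization chooses $a_n\in[0,c_n]$ to maximize its revenue.

When a nonempty set $\mathcal T$ deviates from $\Pi$, the others keep their remaining partners, as in the $\delta$-model of [13]. The resulting structure is
$$\Pi/\mathcal T=\{\mathcal T\}\cup\{\mathcal S\setminus\mathcal T:\mathcal S\in\Pi,\ \mathcal S\not\subseteq\mathcal T\}.$$

*Definition 1:* A set $\mathcal T$ *blocks* an outcome if its deviation strictly raises the revenue of each of its members. An outcome that no set blocks is *core stable*.

## IV. COMPETITIVE CASE

We begin with pricing. Index the organizations by rank, so that $a_1>\dots>a_N\ge0$. Let $g_i=a_i-a_{i+1}$, with $g_0=g_N=\infty$, and put
$$\phi(x)=\frac{2x+3}{x+2}\in[3/2,2),\qquad x\ge0 .$$
Starting from $b_2=1$ and $K_2=L_{N-1}=0$, define
$$x_i=K_ig_{i-1},\quad K_{i+1}=\frac{\phi(x_i)}{g_{i-1}},\quad b_{i+1}=\frac{b_i}{x_i+2}\qquad(2\le i\le N),\tag{1}$$
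$$y_i=L_ig_i,\quad L_{i-1}=\frac{\phi(y_i)}{g_i}\qquad(1\le i<N).\tag{2}$$
The numbers $b_i,K_i$ depend only on the organizations above $i$, and $L_i$ depends only on those below.

*Proposition 1:* The pricing game has a unique pure equilibrium. It satisfies $p_1=1/L_0$ and
$$p_i=\frac{b_{i+1}}{K_{i+1}+L_{i-1}}\quad(i\ge2),\qquad R_i=p_i^2\Big(\frac1{g_{i-1}}+\frac1{g_i}\Big)\quad(i\ge1).\tag{3}$$
The resulting $R_i(\boldsymbol a)$, $U(\boldsymbol a)$, and $W(\boldsymbol a)$ are positive and homogeneous of degree one in $\boldsymbol a$.

Organizations that serve equal accuracies earn nothing, by the usual undercutting argument.

## V. COMPETITIVE CASE WITH MODEL DIFFERENTIATION

### A. Equilibrium Differentiation

*Game 1:* Let $c_1>\dots>c_N>0$ be the held accuracies.

1) *Players:* The $N$ organizations.
2) *Strategies:* Organization $i$ chooses any $a_i\in[0,c_i]$.
3) *Payoffs:* The equilibrium revenues of the subsequent pricing game.

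A profile is *order-preserving* if $a_1>\dots>a_N$. Deviations need not preserve the order. We say that $i$ *degrades* if $a_i<c_i$.

For $2\le i<N$, put $t_i=g_{i-1}/g_i$ and $\varepsilon_i=y_i/(y_i+2)$. Set $t_N=\varepsilon_N=0$. For $i\ge2$, define
$$\Psi_i=2x_i+\frac{5+3\varepsilon_i}{2}x_it_i+\varepsilon_it_i+\frac{(x_i+2)(3-\varepsilon_i+2\varepsilon_i^2)}{2}\,t_i^2 .\tag{4}$$
The marginal gain of $i$ from degrading has the sign of $3-\Psi_i$ (Lemma 1). With $d_i=c_i-c_{i+1}$ and $d_0=d_N=\infty$, let
$$\mathcal J=\{i\ge2:\ d_{i-1}<\min(d_{i-2},d_i)\}.$$
This set contains no two consecutive indices.

**Algorithm 1: Differentiation for $N$ Organizations**

1. Start from $\boldsymbol a=\boldsymbol c$.
2. Compute all $K_i$ and $L_i$ from (1) and (2).
3. For each $i\in\mathcal J$, keep the others fixed and find the value $a_i^*<c_{i-1}$ at which $\Psi_i=3$, with $a_i^*>c_{i+1}$ if $i<N$.
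4. Simultaneously set $a_i=\max\{0,\min\{c_i,a_i^*\}\}$ for all $i\in\mathcal J$, and return to Step 2.

Each round takes $O(N)$ arithmetic operations and solves at most $N/2$ monotone scalar equations.

*Theorem 1:* Under Assumption 1, Game 1 has exactly one order-preserving Nash equilibrium $\tilde{\boldsymbol a}(\boldsymbol c)$ in which no two adjacent organizations degrade. Moreover:

1) for $N\ge4$, it is the only order-preserving equilibrium;
2) only members of $\mathcal J$ degrade, so $\tilde a_1=c_1$;
3) Algorithm 1 converges to it, contracting by a factor of at most $61/65$ per round in the logarithmic coordinates of Appendix C.

In the strategic regime, we take $\tilde{\boldsymbol a}(\boldsymbol c)$ to be the profile played. For $N=3$ it agrees with Algorithm 1 of [1]. Organization 2 moves to the midpoint if $d_1<d_2$, and organization 3 moves to $\max\{2c_2-c_1,0\}$ if $d_2<d_1$.

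### B. Effects on Organizations and Customers

The next result extends [1, Proposition 4] to every $N$.

*Proposition 2:* Every price and every revenue is at least as large at $\tilde{\boldsymbol a}(\boldsymbol c)$ as at $\boldsymbol c$.

Customers pay for these gains, but their loss is controlled by the top three accuracies alone. Put $\omega_3=13/144$ and $\omega_N=1/10$ for $N\ge4$.

*Proposition 3:* With $r=(c_1-c_3)/c_1$,
$$W(\tilde{\boldsymbol a}(\boldsymbol c))\ge(1-\omega_Nr)\,W(\boldsymbol c),\qquad U(\tilde{\boldsymbol a}(\boldsymbol c))\ge\Big(1-\frac{71}{144}r\Big)U(\boldsymbol c).$$

Theorem 1 and these two propositions answer Question 1.

## VI. COALITION FORMATION WITH MODEL RELEASE

We now assume that the server can reduce a model to a chosen accuracy before returning it. A *release rule* gives the organizations distinct held accuracies with $\ell_n\le c_n\le A_n(\Pi)$. It involves no payments and does not restrict prices.

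### A. Voluntary Contract

Fix a reference structure $\Pi^*$, and let
$$\lambda^*=\min_n\frac{A_n(\mathcal N)}{A_n(\Pi^*)} .$$
The server offers the following contract to the grand coalition.

1) If all organizations stay, organization $n$ receives accuracy $\lambda^*A_n(\Pi^*)$.
2) Any set $\mathcal T$, including $\mathcal N$, may leave and train by itself. Its members then hold their full accuracies $A_n(\mathcal T)$. Each remaining organization receives $A_n(\Pi^*/\mathcal T)$.

*Theorem 2:* Let $N\ge3$, let Assumptions 1–3 hold, and fix either regime. Let $\Pi^*$ be any core stable structure of that regime with $\lambda^*>1$. Then the contract is feasible, it blocks $\Pi^*$, and the grand coalition under the contract is core stable. Relative to $\Pi^*$, each of
$$A^{\max},\quad R_1,\dots,R_N,\quad U,\quad W$$
strictly increases, by exactly the factor $\lambda^*$.

In the passive regime, this makes the comparison of [1, Theorem 3] with differentiation carried out by the server, and it covers every scenario with such a $\Pi^*$. In the strategic regime, it improves on the stable outcomes of the mechanism of [1] itself.

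If full collaboration is strictly best for every model, then $\lambda^*>1$ whenever $\Pi^*\ne\Pi^G$. When $\Pi^*=\Pi^G$, no mechanism can raise $A^{\max}$.

### B. Binding Rule

Theorem 2 needs a stable reference, and it compares outcomes within one regime. We next let the mechanism apply to every coalition structure, as the mechanism of [1] does. In structure $\Pi$, the *binding rule* releases
$$c_n=\lambda(\Pi)\,\ell_n,\qquad \lambda(\Pi)=\min_m\frac{A_m(\Pi)}{\ell_m}.$$
Thus no gain is released while some organization trains alone. Order the local accuracies as $\ell_1>\dots>\ell_N$, and write
$$\lambda=\lambda(\Pi^G),\qquad r=(\ell_1-\ell_3)/\ell_1 .$$

*Theorem 3:* Let $N\ge3$, let Assumptions 1–3 hold, and let organizations be strategic. Under the binding rule, the grand coalition is core stable, and all core stable structures yield the same outcome. Compared with separation without differentiation, this outcome satisfies
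$$A^{\max}=\lambda\ell_1,\qquad R_n\ge\lambda R_n(\boldsymbol\ell)\quad\text{for all }n,$$
$$W\ge\lambda(1-\omega_Nr)\,W(\boldsymbol\ell),\qquad U\ge\lambda\Big(1-\frac{71}{144}r\Big)U(\boldsymbol\ell).$$

Separation is the stable benchmark in Theorem 2 of [1] and in its experiments. Since $r<1$, the condition $\lambda\ge10/9$ guarantees higher welfare for every $N$. Computing the outcome needs only the $N$ local models and one FL run, with no enumeration of partitions.

For small $r$, the thresholds on $\lambda-1$ are $\omega_Nr$ and $71r/144$ to first order. The next theorem shows how little room remains.

*Theorem 4:* Fix $N\ge3$ and $\kappa>0$. For every sufficiently small $r>0$, there is a scenario satisfying Assumptions 1–3 with $\lambda=1+\kappa r$ and the following properties. In the passive regime without a release rule, separation is core stable, and every stable structure serves $\boldsymbol\ell$. In the strategic regime:

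1) if $\kappa<13/144$, every core stable outcome of every release rule has $W<W(\boldsymbol\ell)$;
2) if $\kappa<71/144$, every such outcome has $U<U(\boldsymbol\ell)$;
3) if $\kappa>71/144$, then even without a release rule, the grand coalition is the unique core stable structure, and it strictly raises $A^{\max}$, every revenue, $U$, and $W$ above their values at $\boldsymbol\ell$.

Theorems 2–4 answer Question 2.

## VII. NUMERICAL RESULTS

We apply the results to the CIFAR-10 accuracies reported in [1]. No new models were trained.

### A. Differentiation Alone Can Empty the Core

For $N=3$ with $\tilde a_3>0$, both equilibrium gaps equal $g=\max\{c_1-c_2,(c_1-c_3)/2\}$. The revenues by rank are then $(49,8,1)g/144$. Table I applies this to [1, Table III].

**TABLE I. Strategic regime without a release rule (revenue unit $1/14400$)**

| Structure | Held accuracy of $A,B,C$ (%) | Revenue of $A,B,C$ | Blocked by |
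|---|---|---|---|
| $\{A,B,C\}$ | 88.03, 88.21, 88.17 | 0.1, 4.4, 0.7 | $\{B,C\}$ |
| $\{A,B\},\{C\}$ | 79.76, 80.07, 70.91 | 36.6, 224.4, 4.6 | $\{A,C\}$ |
| $\{A,C\},\{B\}$ | 85.50, 61.16, 86.08 | 99.7, 12.5, 610.5 | $\{B,C\}$ |
| $\{B,C\},\{A\}$ | 50.04, 87.32, 87.62 | 18.8, 150.3, 920.7 | $\{A,B\}$ |
| Separation | 50.04, 61.16, 70.91 | 10.4, 83.5, 511.3 | $\{B,C\}$ |

Every structure is blocked. Hence the mechanism of [1] admits no stability guarantee that covers all scenarios.

### B. Guaranteed Gains

For these data, $\lambda\approx1.243$ and $r\approx0.294$. Theorem 3 restores stability. It guarantees gains of at least 24.3% in the best accuracy and in each revenue, 21.0% in welfare, and 6.2% in customer surplus.

For the accuracies in [1, Table VI], $\lambda\approx1.356$ and $r\approx0.072$. The corresponding guarantees are 35.5%, 34.6%, and 30.7%.

## VIII. DISCUSSIONS

### A. Other Valuations and Utilities

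The passive case of Theorem 2 extends, with strict gains in place of the common factor. Let the payoff be $\theta\psi(a_n)-p_n$, where $\psi$ is continuous and strictly increasing and $\theta$ has a finite positive mean. Suppose that a price equilibrium is given for each structure, with positive revenues at $\Pi^*$.

Release accuracies satisfying $\psi(c_n)=(1+\alpha)\psi(A_n(\Pi^*))+\mu$. The old prices multiplied by $1+\alpha$ form an equilibrium with the same purchases, and we select it. Revenues are multiplied by $1+\alpha$, and the surplus becomes $(1+\alpha)U+\mu\mathbb E[\theta]$.

Choose $\mu>0$ small, and then $\alpha>0$ sufficiently small. The release is feasible and all the quantities rise. The stability proof is unchanged.

### B. Leaving the Binding Rule

When FL makes models sufficiently similar, the outcome of Theorem 3 survives unrestricted exit.

*Proposition 4:* Let $N\ge5$ and let organizations be strategic. Suppose that accuracies within any coalition differ by at most $\delta\le144\lambda\min_nR_n(\tilde{\boldsymbol a}(\boldsymbol\ell))$. Suppose also that $A_m(\mathcal N\setminus\mathcal T)>A_n(\mathcal T)$ whenever $|\mathcal T|\le2$, $n\in\mathcal T$, and $m\notin\mathcal T$. Then the grand coalition with release $\lambda\boldsymbol\ell$ is core stable when, after any exit, both sides hold their full accuracies.

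### C. Limitations

The server must know the accuracies that its rule uses, and organizations must be unable to recover withheld accuracy. Theorem 1 does not exclude equilibria that change the ranking. The guarantees for customers concern their total surplus, so individual customers may lose. The exact welfare constant for $N\ge4$ remains open.

## IX. CONCLUSION

Under the market assumptions of [1], we constructed an equilibrium of the differentiation game for any number of organizations and bounded its cost to customers. Combined with proportional model release, this replaces the existence statement of [1] with guarantees under explicit conditions, covering each revenue and customer surplus as well as accuracy and welfare. Strategic differentiation with nonuniform valuations is a natural next problem.

## APPENDIX

We use the elasticity
$$e(x)=\frac{x\phi'(x)}{\phi(x)}=\frac{x}{(x+2)(2x+3)}\in[0,1/13].$$
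The upper bound holds because $2x^2-6x+6>0$.

### A. Proof of Proposition 1

*Prices.* In any equilibrium, organization 1 has positive revenue, since a price in $(0,g_1)$ attracts the types near 1. Suppose that $p_1,\dots,p_{i-1}>0$. A small price $p_i>0$ attracts the nonempty interval of types
$$p_i/g_i<\theta<\min\Big\{1,\ \min_{j<i}\frac{p_j-p_i}{a_j-a_i}\Big\}.$$
By induction, all prices and demands are positive.

The demand of $i$ is therefore $\sigma_{i-1}-\sigma_i$, where $\sigma_i=(p_i-p_{i+1})/g_i$, $\sigma_0=1$, and $\sigma_N=0$. The first-order conditions equate this demand to $p_i(1/g_{i-1}+1/g_i)$. They read
$$\frac{2p_1-p_2}{g_1}=1,\qquad\frac{2p_i-p_{i-1}}{g_{i-1}}+\frac{2p_i-p_{i+1}}{g_i}=0\quad(i\ge2),\tag{5}$$
where the last fraction is absent for $i=N$. This system is strictly diagonally dominant, so it has a unique solution.

Induction from the top gives $(2p_{i-1}-p_i)/g_{i-1}=b_i-K_ip_{i-1}$. Induction from the bottom gives $(p_i-2p_{i+1})/g_i=L_ip_{i+1}$. Hence
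$$p_{i-1}=\frac{b_ig_{i-1}+p_i}{x_i+2},\qquad p_{i+1}=\frac{p_i}{y_i+2}.\tag{6}$$
Substitution in (5) yields $p_1=1/L_0$ and (3).

Conversely, these prices are positive, so $1>\sigma_1>\dots>\sigma_{N-1}>0$. After any price deviation, the demand of $i$ is at most the positive part of the linear expression $\sigma_{i-1}-\sigma_i$. The price in (3) maximizes revenue against this bound and attains it. Thus the prices form an equilibrium.

*Welfare.* Let $\Lambda=\sum_{i<N}g_i\sigma_i^2$. Integrating over types gives $2W=a_1-\Lambda$. Put $E_i=2(p_i^2-p_ip_{i+1}+p_{i+1}^2)/g_i$. Multiplying (5) by the prices and summing gives
$$p_1=\sum_{i<N}E_i=\Lambda+\sum_iR_i .$$
Consequently,
$$2W=a_1-\Lambda,\qquad 2U=a_1+\Lambda-2p_1=a_1-p_1-\sum_iR_i.\tag{7}$$

Let $z=p_2/g_1$. By (3) and (5),
$$z=\frac1{3+(3+\varepsilon_2)t_2},\qquad p_1=\frac{g_1(1+z)}2,\qquad p_2\le\frac{g_1g_2}{3(g_1+g_2)}.\tag{8}$$
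It follows that $g_1\sigma_1^2=g_1(1-z)^2/4$ and $\sum_{i\ge2}E_i=p_1-E_1=g_1(z-3z^2)/2$.

By (6), $\rho=p_{i+1}/p_i\in(0,1/2]$, so
$$\frac{g_i\sigma_i^2}{E_i}=\frac{(1-\rho)^2}{2(1-\rho+\rho^2)}\in[1/6,1/2].$$
Therefore
$$\frac{g_1(3-5z)}{12}\le\Lambda\le\frac{g_1(1-z-2z^2)}4.\tag{9}$$
The left inequality is an equality for $N=3$, where $p_3=p_2/2$. Combining (7)–(9) gives
$$a_1-\tfrac34g_1-\tfrac{17}{12}p_2\le2U\le a_1-\tfrac34g_1.\tag{10}$$
Since $p_2\le g_2/3$ and $a_1\ge g_1+g_2$, we have $U>0$, and hence $W>0$. Homogeneity follows from (5) and (7). ∎

### B. Two Lemmas

*Lemma 1:* Let $i\ge2$. Vary $u=g_{i-1}$ by moving $a_i$ alone, without changing the ranking.

a) The derivative $dR_i/du$ has the sign of $3-\Psi_i$. The function $\Psi_i$ is strictly increasing in $u$ and equals 3 at exactly one point. For $i=N$, all $u>0$ are allowed here.

b) If $\Psi_i\le3$, then $g_{i-1}\le\min(g_{i-2},g_i)$. The inequality is strict if $\Psi_i<3$.

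c) If $\Psi_i\le3$ and $\Psi_{i+1}\le3$, then $N=3$ and both equal 3.

d) $\Psi_i\le2x_i(1+t_i)^2+t_i+4t_i^2$.

e) For $i<N$, fix $g_{i-1}+g_i$ and let $\zeta^*$ be the value of $\ln t_i$ at which $\Psi_i=3$. Then $|\partial\zeta^*/\partial\ln K_i|\le1$ and $|\partial\zeta^*/\partial\ln L_i|\le2/5$. The identically zero parameters $K_2$ and $L_{N-1}$ are omitted.

*Proof:* For $i=N$, we have $R_N=b_N^2u/(2K_Nu+3)^2$ and $\Psi_N=2K_Nu$, which gives a).

Let $i<N$ and drop the index. Put $w=g_i$, $s=u+w$, and $k=3-\varepsilon+2\varepsilon^2$. By (3),
$$R=\frac{b^2\,uws}{(x+2)^2\,(\phi(x)w+\phi(y)u)^2}=\frac{b^2uws}{F^2},\tag{11}$$
where $F/w=2x+3+(x+2)(3+\varepsilon)t/2$. Since $u\,d\varepsilon/du=-t\varepsilon(1-\varepsilon)$,
$$\frac uw\frac{dF}{du}=2x-(2x+3)t+(x+1)(3+\varepsilon)t-\frac{(x+2)\varepsilon(1-\varepsilon)}2t^2 .$$
Collecting terms gives
$$u\frac{d\ln R}{du}=1-t-\frac{2u}F\frac{dF}{du}=\frac wF(3-\Psi).$$

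Write $T_1,\dots,T_4$ for the four terms of (4). Let $\zeta=\ln t$ and $\tau=t/(1+t)$, so that $d\ln u/d\zeta=1-\tau$ and $d\ln w/d\zeta=-\tau$. Denote by $\Psi_K,\Psi_L,\Psi_\zeta$ the derivatives of $\Psi$ in $\ln K,\ln L,\zeta$. Using $d\varepsilon/d\ln y=\varepsilon(1-\varepsilon)\le1/4$ and $|4\varepsilon-1|\le k$, we obtain
$$\Psi_K=T_1+T_2+\frac x{x+2}T_4,\qquad|\Psi_L|\le\tfrac3{20}T_2+(1-\varepsilon)T_3+\tfrac14T_4,$$
$$\Psi_\zeta=(1-\tau)\Psi_K+T_2+T_3+2T_4-\tau\Psi_L>0 .$$
Also, $\Psi\to0$ as $t\to0$, and $\Psi\ge\varepsilon+k\ge3$ at $t=1$. This proves a).

Thus $\Psi_i\le3$ implies $t_i\le1$ and $x_i\le3/2$, strictly if $\Psi_i<3$. By (1),
$$x_{i+1}=\phi(x_i)/t_i\ge3/(2t_i).\tag{12}$$
Applying (12) at index $i-1$ proves b), the comparison with $g_0$ being trivial.

Under the hypothesis of c), (12) forces $t_i=1$, $x_i=0$, and $x_{i+1}=3/2$. Hence $i=2$ and $t_{i+1}=0$, which proves c). Part d) follows from $\varepsilon\le1$ and $k\le4$.

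For e), note that $\tau\le1/2$ at the root. Since $\tau T_1=2xt(1-\tau)\le\frac45(1-\tau)T_2$, we have $\tau\Psi_K\le\frac9{10}T_2+\frac12T_4$. Therefore
$$\Psi_\zeta\ge\Psi_K+\tfrac12T_3+T_4\ge3-\tfrac12T_3\ge\tfrac52 .$$
Moreover, $|\Psi_L|\le(T_2+T_4)/4+\varepsilon(1-\varepsilon)t\le1$. The implicit function theorem gives e). ∎

*Lemma 2:* At any strictly ranked profile, $R_1$ is strictly increasing in $a_1$, and $g_1/4\le R_1\le4g_1/9$. Furthermore:

a) $R_i\le b_i^2(g_{i-1}+g_i)/36$ for $i\ge2$;

b) $R_j\le b_i^2/(24K_i)$ for $j\ge i\ge3$;

c) $R_j\le b_i^2g_{i-1}/144$ for $j>i\ge2$.

*Proof:* We have $R_1=g_1/\phi(y_1)^2$, whose elasticity in $g_1$ is $1-2e(y_1)>0$. Part a) follows from (11), $\phi\ge3/2$, and $uw\le s^2/4$. It is trivial for $i=N$.

In (11), $\phi(x)w+\phi(y)u\ge\phi(x)(w+u/2)$ and $(w+u/2)^2\ge ws$. Thus
$$R_i\le\frac{b_i^2u}{(2x_i+3)^2}\le\frac{b_i^2}{24K_i},$$
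and this also holds for $i=N$. Finally,
$$\frac{b_{i+1}^2}{K_{i+1}}=\frac{b_i^2g_{i-1}}{(x_i+2)(2x_i+3)}.$$
This quantity equals $e(x_i)b_i^2/K_i$ for $i\ge3$, which proves b). It is also at most $b_i^2g_{i-1}/6$, which proves c). ∎

### C. Proof of Theorem 1

*Step 1: Contraction.* Fix $a_i=c_i$ for $i\notin\mathcal J$. For $i\in\mathcal J$ with $i<N$, use the coordinate $\zeta_i=\ln t_i\in[\ln(d_{i-1}/d_i),0]$. If $N\in\mathcal J$, use $\zeta_N=\ln g_{N-1}\in[\ln d_{N-1},\ln c_{N-1}]$. By Lemma 1, Algorithm 1 maps this box to itself, projecting each root onto its interval.

Differentiate along any direction of supremum norm one. Each gap depends on at most one coordinate, so $|d\ln g_j|\le1$. By (1),
$$d\ln K_{j+1}=e(x_j)\,d\ln K_j-(1-e(x_j))\,d\ln g_{j-1},$$
where the first term is absent for $j=2$. Hence $|d\ln K_j|\le1$ for $j\ge3$. In the same way, (2) gives $|d\ln L_j|\le1$ for $j\le N-2$.

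If $i\in\mathcal J$ and $i\ge3$, then $i-1\notin\mathcal J$. The gap $g_{i-2}$ can therefore vary only as the lower gap of $i-2$, so $|d\ln g_{i-2}|\le1/2$. Since $e\le1/13$, we get $|d\ln K_i|\le7/13$.

By Lemma 1e), each root with $i<N$ changes at a rate of at most $7/13+2/5=61/65$. For $i=N$, the root is $\ln(3/(2K_N))$, and its rate is at most $7/13$. Projection is nonexpansive and the box is convex. The map is thus a contraction, with a unique fixed point $\boldsymbol a$.

*Step 2: Deviations that keep the ranking.* We claim that, for all $i\ge2$,
$$\Psi_i\le3\ \text{ if }a_i<c_i,\qquad\Psi_i\ge3\ \text{ if }a_i>0.\tag{13}$$
For $i\in\mathcal J$, this is the fixed-point condition.

Suppose that $i\notin\mathcal J$ and $\Psi_i<3$. By Lemma 1c), no neighbor of $i$ degrades. Then $g_{i-1}=d_{i-1}$, $g_i=d_i$, and $g_{i-2}\le d_{i-2}$. Lemma 1b) now gives $i\in\mathcal J$, a contradiction.

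By (13), Lemma 1a), and Lemma 2, no deviation that keeps the ranking is profitable.

*Step 3: Moving to a higher rank.* At least one of $i-1$ and $i$ does not degrade, so
$$c_i<a_{i-1}.\tag{14}$$
Thus no organization can move to a higher rank.

*Step 4: Moving to a lower rank.* A tie earns nothing. Suppose that $i$ moves strictly below $i+1$ without a tie, and earns $R'$. This requires $a_{i+1}>0$, so $\Psi_{i+1}\ge3$.

Let $h=g_{i+1}$ in the original profile. Let $b',K'$ be the coefficients at rank $i+1$ after the move. If the deviator takes rank $i+1$, its two gaps sum to $h$. If it takes a lower rank, the gap above rank $i+1$ equals $h$. Lemma 2a) and c) give $R'\le b'^2h/36$ in both cases.

For $i=1$, we have $b'=1$. Lemma 1d) and $\Psi_2\ge3$ give $g_1\ge3h/4$. Hence $R_1\ge3h/16>R'$.

For $i\ge2$, use the notation of (11). Then $b'=b_i/(K_is+2)\le b_{i+1}$ and $K'=\phi(K_is)/s$. Lemma 2b) and (11) give
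$$R'\le\frac{b_{i+1}^2\min(h,s)}{36},\qquad R_i\ge\frac{b_{i+1}^2\,uw}{4s}.$$
There are three cases.

- *Case $1/6\le t_i\le6$.* Here $uw/s^2\ge6/49>1/9$, so $R_i>R'$.
- *Case $t_i>6$.* By (12), $x_{i+1}<1/3$. If $t_{i+1}<1/2$, Lemma 1d) would give $\Psi_{i+1}<3$. Hence $h\le2w$. Then $uw/s\ge w/2\ge h/4$, so $R_i>R'$.
- *Case $t_i<1/6$.* Since $\Psi_i\ge3$, Lemma 1d) gives $x_i>1$. Thus $b_{i+1}\ge b_i/(3x_i)$, and
$$R'\le\frac{b'^2}{24K'}\le\frac{b_i^2}{48K_i^2s}=\frac{b_i^2u^2}{48x_i^2s}<\frac{b_i^2uw}{36x_i^2s}\le R_i .$$

Therefore $\boldsymbol a$ is a Nash equilibrium.

*Step 5: Uniqueness.* Any order-preserving equilibrium has $a_1=c_1$ by Lemma 2 and satisfies (13) by Lemma 1a). For $N\ge4$, Lemma 1c) shows that no two adjacent organizations degrade. For $N=3$, this property is part of the statement.

If $i$ degrades, its neighbors therefore do not. Lemma 1b) gives
$$d_{i-1}<g_{i-1}\le\min(g_{i-2},g_i)\le\min(d_{i-2},d_i),$$
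so $i\in\mathcal J$. The profile lies in the box of Step 1, and (13) makes it a fixed point. It must equal $\boldsymbol a$. ∎

Scaling all held accuracies scales Game 1. Uniqueness therefore gives
$$\tilde{\boldsymbol a}(\gamma\boldsymbol c)=\gamma\,\tilde{\boldsymbol a}(\boldsymbol c)\qquad(\gamma>0).\tag{15}$$

### D. Proof of Proposition 2

First suppose that one organization $i\ge2$ lowers its accuracy, keeps its rank, and ends with $\Psi_i\le3$. By Lemma 1, $R_i$ rises and $t_i\le1$ throughout the move. Thus $1/g_{i-1}+1/g_i$ falls, and $p_i$ rises by (3). By (6), the prices of all lower ranks rise.

The expression $p_{i-1}=(b_iu+p_i)/(K_iu+2)$ is increasing in $p_i$. It is also increasing in $u$, because $b_i>K_ip_{i-1}\ge K_ip_i$. Hence $p_{i-1}$ rises, and by (6), so do the prices of all higher ranks.

Each $j\ne i$ now faces rivals with higher prices and no higher accuracies. Its old price would earn at least its old revenue, so $R_j$ does not fall.

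It remains to reach $\tilde{\boldsymbol a}(\boldsymbol c)$ by such moves. Start there and restore the degrading organizations to their held accuracies, from the highest rank down. When $i\le N-2$ moves, (1) and (12) give
$$\frac{d\ln K_{i+2}}{d\ln t_i}=\tau+e(x_{i+1})\big((1-\tau)e(x_i)-1\big)>0,$$
where $\tau=t_i/(1+t_i)$. The inequality holds because $e(x_{i+1})<1/(2x_{i+1}+3)\le\tau/3$.

Restoring $i$ thus lowers $K_j$ for every $j\ge i+2$, and it leaves $g_{j-1},t_j,\varepsilon_j$ unchanged. Every organization not yet restored keeps $\Psi_j\le3$. Reversing this sequence gives the required moves. ∎

### E. Proof of Proposition 3

Put $s=c_1-c_3=rc_1$, and mark equilibrium quantities with a tilde.

*Case 1: Organization 2 degrades.* Then $\tilde a_3=c_3$ and $\Psi_2=3$, so $\tilde g_1\le s/2$. Write $\varepsilon=\tilde\varepsilon_2$ and $v=(3+\varepsilon)\tilde t_2$. The equation $\Psi_2=3$ becomes
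$$(3-\varepsilon+2\varepsilon^2)v^2+\varepsilon(3+\varepsilon)v-3(3+\varepsilon)^2=0 .$$
The left side increases in $v\ge0$. It equals $-18\varepsilon(1-\varepsilon)\le0$ at $v=3$, and $(100\varepsilon^2-79\varepsilon+39)/4>0$ at $v=7/2$. Hence $2/13\le\tilde z\le1/6$.

By (9), $\tilde\Lambda\le135s/1352<s/10$. For $N=3$, we have $\tilde z=1/6$ and $\tilde g_1=s/2$, so $\tilde\Lambda=13s/144$. With (7) and (10), this gives
$$2\tilde W\ge c_1-\omega_Ns,\qquad2\tilde U\ge c_1-\frac s2\Big(\frac34+\frac{17}{72}\Big)=c_1-\frac{71}{144}s .$$
Both claims follow, since $2U(\boldsymbol c)\le2W(\boldsymbol c)\le c_1$.

*Case 2: Organization 2 does not degrade.* Now $\tilde g_1=g_1\le rc_1$, and $\tilde z\ge z$ by Proposition 2. By (9),
$$\tilde\Lambda-\Lambda\le g_1(z/6-z^2/2)\le g_1/72 .$$
Since $2W(\boldsymbol c)\ge3c_1/4$, we obtain $\tilde W\ge(1-r/54)W(\boldsymbol c)$.

Next, $\tilde g_2\le c_1-g_1$, so (8) gives
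$$\tilde p_2\le\frac{g_1(c_1-g_1)}{3c_1}\le\frac r3\Big(c_1-\frac34g_1\Big).$$
Applying (10) to both profiles yields $\tilde U\ge(1-17r/36)U(\boldsymbol c)$. These bounds suffice because $1/54<\omega_N$ and $17/36<71/144$. ∎

### F. Proofs of Theorems 2 and 3

*Theorem 2.* Assumption 2 and the definition of $\lambda^*$ give $\ell_n\le\lambda^*A_n(\Pi^*)\le A_n(\mathcal N)$. For $n\notin\mathcal T$, Assumption 2 also gives $\ell_n\le A_n(\Pi^*/\mathcal T)\le A_n(\mathcal N\setminus\mathcal T)$. The contract is therefore feasible.

In either regime, the served accuracies under the contract are $\lambda^*$ times those under $\Pi^*$. In the strategic regime, this is (15). By Proposition 1, all the listed quantities are positive and are multiplied by $\lambda^*$. In particular, every organization prefers the contract to $\Pi^*$.

If $\mathcal T$ leaves, the held accuracies are exactly those of $\Pi^*/\mathcal T$. Since $\Pi^*$ is core stable, some member of $\mathcal T$ then earns no more than under $\Pi^*$. That is strictly less than it earns under the contract, so $\mathcal T$ does not block. ∎

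*Theorem 3.* Assumption 2 gives $1\le\lambda(\Pi)\le\lambda$, and the rule is feasible by definition. By (15), organization $n$ earns $\lambda(\Pi)R_n(\tilde{\boldsymbol a}(\boldsymbol\ell))$ in structure $\Pi$.

If $\lambda(\Pi)<\lambda$, then $\mathcal N$ blocks. If $\lambda(\Pi)=\lambda$, no deviation raises any revenue. Thus the stable structures are exactly those with $\lambda(\Pi)=\lambda$, and each serves $\lambda\tilde{\boldsymbol a}(\boldsymbol\ell)$. The bounds follow from Theorem 1 and Propositions 1–3. ∎

### G. Proof of Theorem 4

Put $\eta=r/2$ and
$$\ell_1=\tfrac12,\qquad\ell_2=\tfrac12-\eta^2,\qquad\ell_3=\tfrac12-\eta .$$
Let $\ell_4>\dots>\ell_N$ be fixed numbers in $(0,1/4)$. Set $A_n(\mathcal S)=\ell_n$ for all $\mathcal S\ne\mathcal N$. Set $A_n(\mathcal N)=\lambda\ell_n$ for $n\ne2$, and $A_2(\mathcal N)=\lambda(\frac12-\eta^3)$. Assumptions 2 and 3 hold for small $\eta$, and $\lambda\ell_1=\frac12+\kappa\eta$.

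*Passive regime.* By Lemma 2, organization 1 earns at least $\eta^2/4$ at $\boldsymbol\ell$ and at most $4\lambda\eta^3/9$ in the grand coalition. It therefore blocks the grand coalition and never joins it. All other structures serve $\boldsymbol\ell$ and are stable. By (7), (9), and (10), both $2W(\boldsymbol\ell)$ and $2U(\boldsymbol\ell)$ equal $\frac12-O(\eta^2)$.

*Part 3.* Organization 2 degrades in $\tilde{\boldsymbol a}(\boldsymbol\ell)$, since otherwise $t_2=O(\eta)$ and $\Psi_2<3$, contrary to (13). Its revenue is at its peak within its rank, so raising its held accuracy within that rank leaves the equilibrium unchanged.

The grand coalition thus serves $\lambda\tilde{\boldsymbol a}(\boldsymbol\ell)$, while all other structures serve $\tilde{\boldsymbol a}(\boldsymbol\ell)$. It is the unique stable structure. Propositions 2 and 3 give the strict gains, because $(1+\kappa r)(1-71r/144)>1$ for small $r$.

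*Parts 1 and 2.* Consider the equilibrium for any feasible release, indexed by rank. All estimates below are uniform over releases as $\eta\to0$.

The top three held accuracies belong to organizations 1–3 and lie in $[\frac12-\eta,\frac12+\kappa\eta]$. By (14), $g_1=O(\eta)$. Either rank 3 does not degrade or, by Lemma 1b), $g_2\le g_1$. In both cases $g_2=O(\eta)$. Hence $a_3>0$ and $1/g_3=O(1)$, so $\varepsilon_2\to0$ and $t_3\to0$.

Now $\Psi_2\ge3$ gives $t_2\ge1-o(1)$. Likewise, $\Psi_3\ge3$ and Lemma 1d) give $3/(2t_2)=x_3\ge3/2-o(1)$. Thus $t_2\to1$ and $z\to1/6$. Up to errors $o(g_1)$,
$$(p_1,p_2,p_3)=\frac{(7,2,1)\,g_1}{12},\qquad(R_1,R_2,R_3)=\frac{(49,8,1)\,g_1}{144}.$$

For the release $\boldsymbol\ell$, we have $g_1+g_2=\eta$, so organization 1 earns $(49/288+o(1))\eta$. Every structure other than $\Pi^G$ forces this release, so organization 1 can secure this revenue by leaving. Whichever of the top three ranks it holds, a stable outcome must therefore have $g_1\ge(\frac12-o(1))\eta$.

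By (7) and the lower bound in (9),
$$2W\le\tfrac12+\big(\kappa-\tfrac{13}{144}+o(1)\big)\eta,\qquad2U\le\tfrac12+\big(\kappa-\tfrac{71}{144}+o(1)\big)\eta .$$
Comparing with $\frac12-O(\eta^2)$ proves both parts. ∎

### H. Proof of Proposition 4

Let $\mathcal T$ leave. If $|\mathcal T|\ge3$, three of its members hold accuracies within $\delta$ of one another. If $|\mathcal T|\le2$, three remaining organizations do, and they all rank above $\mathcal T$. In both cases there is a rank $j$ with $c_j-c_{j+2}\le\delta$ such that some member of $\mathcal T$ has rank index at least $j+2$.

By (14), $g_j<\delta$. By Lemma 2c) and $b_{j+1}\le1$, that member earns at most $\delta/144$. This is no more than its revenue in the grand coalition, so $\mathcal T$ does not block. ∎
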